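# The simulation capacity of formal interpretation with temporal logic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Formal interpretation asks for a temporal logic formula that a cyber-physical system satisfies, with a small margin, from every initial state in a given set. We determine the exponential rate of the number of simulations this requires when the dynamics are arbitrary and the initial state suffers an unobserved random perturbation. With $n$ independently perturbed coordinates the number is $\exp(nE+o(n))$, where the *simulation capacity* $E$ is given by a complex interpolation formula for one coordinate. The threshold is sharp. Above it, one batch of simulations chosen in advance answers all inquiries up to exponential length. Below it, no active learning algorithm reliably answers even a one-parameter safety inquiry. For Gaussian perturbations on a box, $E$ is always strictly larger than the Shannon capacity $C$ of the perturbation, a rate that suffices when perturbations are recorded. For narrow boxes, $E=(1+O(C))\,C\log(1/C)$.

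## KEYWORDS

Cyber-physical systems; signal temporal logic; active learning; sample complexity; channel capacity

## 1. Introduction

Many cyber-physical systems (CPSs) can be examined only by running a simulator. Look-up tables, switching logic and nonlinear physics leave little that can be proved about the model, and each run is expensive. A designer who wants a reliable statement about such a system needs to know how many runs it will cost.

Chen, Sabato and Kong [1] cast this task as *formal interpretation*. The user submits a template in signal temporal logic (STL) [2–4], such as 'the output always stays below $\theta$'. The answer is a valuation that holds, but only barely, over a box of initial states. In their model, each run is disturbed by an uncontrolled Gaussian perturbation of the initial state. They propose an active learning algorithm, GP-ACB, and analyse it under the further assumption that the robustness degree is a Gaussian process (GP).

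This leaves three basic questions. Can the GP assumption be dropped? How does the cost depend on the numbers of states and parameters? How much can active learning save? We answer all three in the worst case over systems. The perturbation supplies all the regularity that is needed, and its law and the initial set determine the cost.

*Related work.* Requirement mining usually relies on a falsifier that may miss counterexamples [5,6]. Scenario methods need no regularity, but their guarantees refer to a randomly drawn initial state [7]. Guarantees for all or worst-case initial states have been obtained from GP models [1,8] or local smoothness [9]. Bayesian optimisation with perturbed inputs has been analysed for functions of bounded kernel norm [10], and nearly tight lower bounds are now known for kernel bandits [11,12]. These results do not give the cost for arbitrary dynamics. The observation that Gaussian noise makes any bounded function regular is familiar from randomised smoothing [13].

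When the perturbed state is recorded, importance sampling applies. Chatterjee and Diaconis [14] showed that its sample size has a cut-off at the exponential of a Kullback–Leibler divergence, and Han and Verdú [15] showed that Shannon capacity governs the approximation of channel outputs. These are the closest analogues of our theorem. Their likelihood ratios cannot be evaluated when the perturbation is hidden.

We borrow two methods. The first is the duality between linear estimators and two-point lower bounds, due to Donoho and Liu [16] and developed, together with complex-analytic tools, by Polyanskiy and Wu [17]. The second is the use of complex interpolation to find the exponential rate of a $K$-functional on tensor powers, as in Li, Qiu and Zhang [18]; see also [19]. Our treatment of exponentially small tolerances follows that route. An exponential rate cannot distinguish $e^{-o(n)}$ from $1-o(1)$, so the main case of a fixed tolerance needs a further argument (Lemma 3).

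*Contributions.* *First*, we prove a capacity theorem with a strong converse for formal interpretation (Theorem 1). To our knowledge, no exact rate was previously known for this problem. *Second*, we give a non-adaptive algorithm that attains the rate, with a budget linear in the number of template parameters (Theorems 2 and 3). *Third*, we prove that hiding a Gaussian perturbation has an exponential cost at every noise level, and we evaluate the capacity for narrow and wide boxes (Theorem 4).

Section 2 gives background. Section 3 states the problem and the main theorem. Section 4 presents the algorithm and the matching converse, and Section 5 applies the algorithm to templates. Section 6 treats Gaussian perturbations, and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Signal temporal logic

A signal $y$ is a function on $\{0,\dots,T\}$. STL formulas are built from threshold predicates, Boolean connectives, and the operators $F$ (eventually) and $G$ (always). The robustness degree $r(y,\varphi)$ is computed from the margins of the predicates by negations, minima and maxima [3].

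A template $\varphi_\theta$, $\theta\in\Theta$, has *scale* parameters in place of thresholds and *time* parameters, valued in $\{0,\dots,T\}$, in place of interval endpoints [4]. Robustness is 1-Lipschitz in the scale parameters for the maximum norm.

We consider bounded measurable predicates and choose units so that each $r(\cdot,\varphi)$ lies in a known interval $[r_0(\varphi)-1,r_0(\varphi)+1]$. Logarithms are natural.

### 2.2. Complex interpolation

Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be norms on a finite-dimensional complex vector space. A function $H$ into this space is *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}\lambda\le1$ and analytic inside. For $0<\alpha<1$, Calderón's interpolation norm is

$$\|M\|_\alpha=\inf_{H(\alpha)=M}\Big(\sup_{\tau\in\mathbb R}\|H(i\tau)\|_0\Big)^{1-\alpha}\Big(\sup_{\tau\in\mathbb R}\|H(1+i\tau)\|_1\Big)^{\alpha},\tag{1}$$

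where $H$ is admissible. We use three standard facts [20, Sections 4.5–4.7].

- **(I1)** The dual of $\|\cdot\|_\alpha$ is exactly the norm obtained by applying (1) to the two dual norms.
- **(I2)** If $0<\alpha<\beta\le1$, then $\|M\|_\alpha\le\|M\|_0^{1-\alpha/\beta}\|M\|_\beta^{\alpha/\beta}$. This follows from the reiteration theorem.
- **(I3)** For $t>0$, $\min_B(\|M-B\|_0+t\|B\|_1)\le t^\alpha\|M\|_\alpha$.

To see (I3), multiply $H$ by an exponential so that the two suprema in (1) agree. Write $M$ as the Poisson integral of $t^{\alpha-\lambda}H(\lambda)$, and let $B$ be the contribution of the right edge.

## 3. System definition and problem statement

### 3.1. System definition

**Assumption 1.** A *perturbation model* $\mathcal P$ is known. It consists of a compact initial set $X_0\subset\mathbb R^d$ and probability densities $(p_x)_{x\in X_0}$ on a Euclidean space. The densities are linearly independent, and $x\mapsto p_x$ is Lipschitz into $L^1$.

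**Assumption 2.** The system $S$ is an unknown measurable map from perturbed states to signals. A simulation at $x\in X_0$ draws a fresh $z\sim p_x$ and returns $S(z)$, but not $z$.

**Remark 1.** Every additive perturbation with a density of bounded variation satisfies Assumption 1. The product $\mathcal P\otimes\mathcal P'$ has initial set $X_0\times X_0'$ and densities $p_x\otimes p'_{x'}$. We write $\mathcal P^n$ for the $n$-fold product. The main example is $\mathcal G_a$, where $X_0=[-a,a]$ and $p_x$ is the density of $\mathcal N(x,1)$. Products of these models give boxes with Gaussian perturbations, as in [1].

### 3.2. Problem statement

The worst-case expected robustness of a formula is

$$V(\varphi)=\min_{x\in X_0}\int r(S(z),\varphi)\,p_x(z)\,dz.$$

**Problem 1.** (Formal interpretation) *Given $\iota,\delta\in(0,1)$ and a template for which some valuation has $V(\varphi_\theta)=\iota/2$, use simulations to find $\theta^*$ such that*

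$$\mathbb P\big(0<V(\varphi_{\theta^*})<\iota\big)\ge1-\delta.$$

**Remark 2.** This is Problem 1 of [1]. The latent robustness there differs from the observed one by zero-mean noise, and we take that expectation as its definition. The condition on the template ensures that a solution exists.

Our lower bounds already hold for the simplest template.

**Problem 2.** (Threshold inquiry) *Solve Problem 1 for $\varphi_\theta=G_{[0,T]}(y<\theta)$, $\theta\in[-2,2]$, when the output takes values in $[-1,1]$.*

Let $N(\mathcal P,\iota,\delta)$ be the least positive budget with which some randomised adaptive algorithm solves Problem 2 for every system.

To describe this number, take nonempty finite sets $X\subseteq U\subseteq X_0$. Row $x$ of a matrix $M\in\mathbb C^{X\times U}$ is a rule for predicting the expected robustness at $x$ from simulations in $U$. The exact rule is $J_{xu}=\mathbf 1\{x=u\}$. Define

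$$\|M\|_0=\max_x\Big\|\sum_uM_{xu}p_u\Big\|_{L^1},\qquad \|M\|_1=\inf_\mu\max_x\Big(\sum_u\frac{|M_{xu}|^2}{\mu_u}\Big)^{1/2},$$

where $\mu$ ranges over positive probability vectors on $U$. Then $\|J-M\|_0$ bounds the bias of the rule for all systems, and $\|M\|_1^2$ bounds its variance under the best sampling law.

**Definition 1.** The *simulation capacity* of $\mathcal P$ is $E(\mathcal P)=\lim_{\alpha\downarrow0}E_\alpha(\mathcal P)$, where

$$E_\alpha(\mathcal P)=\frac2\alpha\,\sup_X\,\inf_{U\supseteq X}\,\log\|J\|_\alpha.\tag{2}$$

**Proposition 1.** *$E_\alpha(\mathcal P)$ is non-negative, non-decreasing in $\alpha$, and finite for $\alpha<2/(d+2)$. Moreover, $E_\alpha(\mathcal P\otimes\mathcal P')=E_\alpha(\mathcal P)+E_\alpha(\mathcal P')$.*

**Theorem 1.** *For every perturbation model $\mathcal P$ and all $\iota,\delta>0$ with $\iota+\delta<1$,*

$$\lim_{n\to\infty}\frac1n\log N(\mathcal P^n,\iota,\delta)=E(\mathcal P).$$

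*If $R<E(\mathcal P)$, every algorithm with at most $e^{nR}$ simulations has worst-case success probability at most $\iota+o(1)$. For every $s>0$,*

$$\lim_{n\to\infty}\frac1n\log N(\mathcal P^n,e^{-sn},\delta)=\inf_{0<\alpha<1}\Big(E_\alpha(\mathcal P)+\frac{2s}\alpha\Big).\tag{3}$$

**Remark 3.** Only the initial set and the perturbation have product structure. The system may couple all $n$ coordinates in any way, yet (2) involves a single factor. Proposition 1 and Theorem 1 are proved in Appendices 8.1 and 8.4.

## 4. Signed-weight sampling algorithm

The trade-off between bias and variance is measured by

$$K(t;X,U)=\min_B\big(\|J-B\|_0+t\|B\|_1\big),\qquad K_{\mathcal P}(t)=\sup_X\inf_{U\supseteq X}K(t;X,U).$$

The minimiser can be taken real, since taking real parts increases neither norm. Its entries may be negative. Let $\Gamma(\epsilon)$ be the least size of a set $X\subseteq X_0$ such that every $p_v$, $v\in X_0$, is within $\epsilon/3$ in $L^1$ of some $p_x$, $x\in X$.

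---

**Algorithm 1:** Signed-weight sampling

**Input:** Accuracy $\epsilon$; confidence parameter $\delta$; a finite set $\Phi$ of formulas; $t>0$ with $K_{\mathcal P}(t)<\epsilon/3$.

**Output:** An estimate $\hat V(\varphi)$ for any requested $\varphi\in\Phi$.

1. Choose $X$ attaining $\Gamma(\epsilon)$.
2. Choose $U\supseteq X$, a real $B$ and $\mu$ with $\|J-B\|_0\le\epsilon/3$ and $\max_x\sum_uB_{xu}^2/\mu_u\le\epsilon^2/(9t^2)$.
3. Run $\lceil8\log(\Gamma(\epsilon)|\Phi|/\delta)\rceil$ blocks of $\lceil4/t^2\rceil$ simulations at independent states $u_i\sim\mu$. Store the signals $y_i$.
4. Given $\varphi$, average $(B_{xu_i}/\mu_{u_i})(r(y_i,\varphi)-r_0(\varphi))$ over each block, for each $x\in X$. Let $\hat g(x)$ be the median of these averages.
5. Return $\hat V(\varphi)=r_0(\varphi)+\min_{x\in X}\hat g(x)$.

---

**Theorem 2.** *For every system, with probability at least $1-\delta$, Algorithm 1 satisfies $|\hat V(\varphi)-V(\varphi)|\le\epsilon$ for all $\varphi\in\Phi$. Whenever $E_\alpha(\mathcal P)<\infty$, one may take $t^{-2}=e^{E_\alpha(\mathcal P)}(4/\epsilon)^{2/\alpha}$.*

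The same function $K_{\mathcal P}$ limits every adaptive algorithm.

**Theorem 3.** *For every algorithm for Problem 2 with at most $N$ simulations, every $t>0$ and every $\eta\in(0,1)$,*

$$\inf_S\,\mathbb P\big(0<V(\varphi_{\theta^*})<\iota\big)\le\frac{\iota}{(1-\eta)K_{\mathcal P}(t)}+\frac{t\sqrt N}{2\eta}.$$

*The infimum may be restricted to deterministic systems whose output signals are constant in time and equal to $\pm1$.*

**Remark 4.** These theorems, proved in Appendices 8.2 and 8.3, bound the worst-case benefit of active learning in every dimension. Suppose an adaptive algorithm solves Problem 2 with $N$ simulations and $\delta=1/4$. Taking $\eta=1/2$ and $t=1/(4\sqrt N)$ gives $K_{\mathcal P}(t)\le4\iota$. Algorithm 1 then estimates all of $\Phi$ within $13\iota$, with the same confidence, using $64N\lceil8\log(4\Gamma(13\iota)|\Phi|)\rceil$ simulations.

**Remark 5.** The proof of Theorem 2 allows the system to have internal randomness. A Gaussian covariance $\Sigma$ can therefore be unknown, as in [1], provided a bound $\Sigma\succeq\Sigma_0\succ0$ is known. One runs the algorithm for $\Sigma_0$ and regards the remaining $\mathcal N(0,\Sigma-\Sigma_0)$ noise as part of the system.

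## 5. Solutions

### 5.1. Single satisfactory valuation

Suppose the template has $n_\theta$ parameters and each scale parameter lies in an interval of length $L$. Choose at most $(T+2+8L/\iota)^{n_\theta}$ valuations so that every $\theta\in\Theta$ has a representative with the same time parameters and with scale parameters within $\iota/8$. Run Algorithm 1 on these formulas with $\epsilon=\iota/8$, and return the one whose estimate is nearest to $\iota/2$.

On the event of Theorem 2, that estimate is within $\iota/4$ of $\iota/2$. Hence $|V(\varphi_{\theta^*})-\iota/2|\le3\iota/8$. For $\mathcal P^n$, a coordinatewise net gives $\log\Gamma(\epsilon)=O(n\log(2n/\epsilon))$. This proves the following.

**Corollary 1.** *For every $\alpha\in(0,1)$, Problem 1 for $\mathcal P^n$ is solved non-adaptively with*

$$O\!\left(e^{nE_\alpha(\mathcal P)}\Big(\frac{32}\iota\Big)^{2/\alpha}\Big[n\log\frac{2n}\iota+n_\theta\log\Big(T+2+\frac L\iota\Big)+\log\frac1\delta\Big]\right)$$

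*simulations. The implied constant depends only on $\mathcal P$.*

### 5.2. Critical level sets and repeated inquiries

Extend $\hat V$ to $\Theta$ through the representatives. On the same event, for all levels $h$ simultaneously,

$$\{\theta:V(\varphi_\theta)\ge h+\iota/4\}\subseteq\{\theta:\hat V(\varphi_\theta)\ge h\}\subseteq\{\theta:V(\varphi_\theta)\ge h-\iota/4\}.$$

The critical level sets of [1] thus need no further simulations.

One may also let $\Phi$ consist of all formulas of at most $b$ bits in a fixed encoding. The budget grows linearly in $b$. For any $R>E(\mathcal P)$ there is therefore a $\gamma>0$ such that, for large $n$, one batch of $e^{nR}$ simulations answers all inquiries of up to $e^{\gamma n}$ bits to a fixed accuracy. The guarantee is uniform, so each inquiry may depend on earlier answers.

## 6. Case study: Gaussian perturbations on a box

Write $E(a)=E(\mathcal G_a)$. Let $C(a)$ be the Shannon capacity of the channel $x\mapsto\mathcal N(x,1)$ with $|x|\le a$. It is attained by an input law $\nu$ with finite support, whose output density $q$ satisfies $D(p_x\|q)\le C(a)$ for all $|x|\le a$ [21].

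**Theorem 4.**

*(i) $E(a)>C(a)$ for every $a>0$.*

*(ii) $E(a)=\log a+O(1)$ as $a\to\infty$, and*

$$E(a)=\big(1+O(a^2)\big)\,\frac{a^2}2\log\frac2{a^2}\qquad\text{as }a\to0.$$

*(iii) Let the half-widths $a_1,\dots,a_n$ depend on $n$, and put $D_n=\sum_ia_i^2\log(1/a_i)$. Suppose $\max_ia_i\to0$ and $\log(n/\min_ia_i)=o(D_n)$. Then, for fixed $\iota,\delta$ with $\iota+\delta<1$,*

$$\log N(\mathcal G_{a_1}\otimes\dots\otimes\mathcal G_{a_n},\iota,\delta)=(1+o(1))D_n.$$

The proof is in Appendix 8.5. Since $C(a)=a^2/2+O(a^4)$, part (ii) gives $E=(1+O(C))\,C\log(1/C)$. By part (iii), a cube whose corners lie $\varrho$ standard deviations from its centre needs $n^{(1+o(1))\varrho^2/2}$ simulations when $\varrho\to\infty$ and $\varrho=n^{o(1)}$.

**Remark 6.** If the simulator also reports $z$, every rate $R>C(a)$ suffices for a fixed tolerance, by the standard truncation argument of [14,15]. Sample from $\nu^{\otimes n}$ and use the weight $p_x(z)/q^{\otimes n}(z)$, replaced by zero when it exceeds $e^{nR}$. Its second moment is at most $e^{nR}$. The log-likelihood ratio is a sum of independent terms with means at most $C(a)$ and bounded variances. By Chebyshev's inequality, the bias tends to zero uniformly in $x$. Medians of means then complete the argument as in Algorithm 1.

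Recording the perturbation therefore saves an exponential factor at every noise level. Any method that uses only nominal states and robustness values, including GP-ACB, forgoes this saving in the worst case.

**Remark 7.** Smooth deterministic systems obey a similar lower bound. Let $f_0$ be the $\pm1$ output of a system with noise variance $1+\eta^2$, and let $f$ be its convolution with $\mathcal N(0,\eta^2I)$. Under unit noise, add one coordinate $z_0$ with nominal value zero. Let the new output be

$$\eta^{-1}\big((1-\eta)f(z)-\operatorname{erf}(z_0/\sqrt2)\big),\quad\text{clipped to }[-1,1].$$

This system is $O(\eta^{-2})$-Lipschitz in every dimension. With probability $1-\eta$ its run is distributed as a run of the original system, and otherwise it is uniform on $[-1,1]$. By Theorems 1 and 3, such systems require rate at least $E(a/\sqrt{1+\eta^2})$ whenever $\iota/(1-\eta)+\delta<1$.

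## 7. Conclusions and future work

Formal interpretation needs no GP model when the initial state is randomly perturbed. Its worst-case cost has an exact exponential rate, which a fixed design attains for all templates at once. For Gaussian perturbations, recording the perturbation lowers the rate and adaptive sampling does not.

These results count simulations rather than arithmetic operations, and active learning may still help on particular systems. We have no closed form for $E(a)$ at intermediate widths, and no general bound on the speed at which $E_\alpha$ approaches $E$.

## 8. Appendix

### 8.1. Proof of Proposition 1

We use the pairing $\langle\ell,M\rangle=\sum_{x,u}\ell_{xu}M_{xu}$ and mark dual norms with a star. The letter $\nu$ denotes a probability vector on $X$.

**Lemma 1.**

*(a) $\|M\|_1=\max_\nu\sum_u(\sum_x\nu_x|M_{xu}|^2)^{1/2}$. In particular, $\|\cdot\|_1$ is a norm.*

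*(b) $\|\ell\|_0^*\le1$ if and only if $\ell_{xu}=\nu_x\int f_xp_u$ for some $\nu$ and complex functions $|f_x|\le1$.*

*(c) $\|\ell\|_1^*\le1$ if and only if $\ell_{xu}=\nu_xb_{xu}$ for some $\nu$ and $b$ with $\max_u\sum_x\nu_x|b_{xu}|^2\le1$.*

*(d) In a product model, $\|M\otimes M'\|_\alpha=\|M\|_\alpha\|M'\|_\alpha$.*

*Proof.* (a) The expression $\sum_{x,u}\nu_x|M_{xu}|^2/\mu_u$ is linear in $\nu$ and convex in $\mu$. Exchange the two optimisations by the minimax theorem, and minimise over $\mu$ by Cauchy–Schwarz.

(b) By linear independence, $\|\cdot\|_0$ is a norm. The map $M\mapsto(\sum_uM_{xu}p_u)_x$ is an isometry into $\ell^\infty(X;L^1)$, whose dual is $\ell^1(X;L^\infty)$. Apply the Hahn–Banach theorem.

(c) The matrices described form a compact balanced set. It is convex because $(\ell,\nu)\mapsto|\ell|^2/\nu$ is jointly convex. By (a), its support function is $\|\cdot\|_1$.

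(d) Both endpoint norms are submultiplicative under tensor products; for $\|\cdot\|_1$, use $\mu\otimes\mu'$. Tensoring admissible functions gives '$\le$'. By (b) and (c), both dual endpoint norms are also submultiplicative, and by (I1) so is $\|\cdot\|_\alpha^*$. Tensoring norming functionals of $M$ and $M'$ gives '$\ge$'. ∎

Adding zero columns preserves both endpoint norms, and deleting rows increases neither. Hence $\|J\|_\alpha$ and $K(t;X,U)$ are non-increasing in $U$ and non-decreasing in $X$. For these quantities, $\sup_X\inf_U$ is an iterated monotone limit, and inequalities between them pass to that limit. In a product model, every finite set lies in a finite product set, so the limit can be taken along product sets.

Convex duality gives

$$K(t;X,U)=\max\{\operatorname{Re}\langle\ell,J\rangle:\ \|\ell\|_0^*\le1,\ \|\ell\|_1^*\le t\}.\tag{4}$$

The matrix $\ell_{xu}=1/|X|$ has both dual norms at most 1, and $\langle\ell,J\rangle=1=\|J\|_0$. This gives the first two statements below. Tensoring maximisers in (4) gives the third:

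$$\|J\|_\alpha\ge1,\qquad\min(1,t)\le K_{\mathcal P}(t)\le1,\qquad K_{\mathcal P\otimes\mathcal P'}(tt')\ge K_{\mathcal P}(t)K_{\mathcal P'}(t').\tag{5}$$

**Lemma 2.** *Let $0<\alpha<\beta\le1$. If $K_{\mathcal P}(t)\le At^\beta$ for all $t\in(0,1]$, then $e^{\alpha E_\alpha(\mathcal P)/2}\le8A/(\beta-\alpha)$.*

*Proof.* By (5), $A\ge1$. Fix $X$ and $m$. For a large enough $U$ there are matrices $B_0=0,B_1,\dots,B_m$ with

$$\|J-B_j\|_0+e^{-j}\|B_j\|_1\le2Ae^{-\beta j}.$$

Then $\|B_j-B_{j-1}\|_0\le8Ae^{-\beta j}$ and $\|B_j-B_{j-1}\|_1\le4Ae^{(1-\beta)j}$. Also $\|J\|_1\le\sqrt{|X|}$. The triangle inequality and (I2) give

$$\|J\|_\alpha\le8A\sum_{j=1}^me^{-(\beta-\alpha)j}+\big(2Ae^{-\beta m}\big)^{1-\alpha}\big(\sqrt{|X|}+2Ae^{(1-\beta)m}\big)^\alpha.$$

Take the infimum over $U$, let $m\to\infty$, and take the supremum over $X$. ∎

We can now prove Proposition 1. Non-negativity follows from (5), monotonicity from (I2) and $\|J\|_0=1$, and additivity from Lemma 1(d).

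For finiteness, let $B$ round each point of $X$ to an $h$-net of $X_0$ with $O(h^{-d})$ points. Then $\|J-B\|_0=O(h)$ and $\|B\|_1=O(h^{-d/2})$, uniformly in $X$. Taking $h=t^{2/(d+2)}$ gives $K_{\mathcal P}(t)=O(t^{2/(d+2)})$, and Lemma 2 applies. ∎

### 8.2. Proof of Theorem 2

Fix $\varphi$. Let $f(z)$ be the conditional mean of $r(S(z),\varphi)-r_0(\varphi)$ given $z$, and put $g(u)=\int fp_u$. Since $|f|\le1$, the minima of $g$ over $X$ and over $X_0$ differ by at most $\epsilon/3$.

Each term in Step 4 has mean $\sum_uB_{xu}g(u)$, which is within $\|J-B\|_0\le\epsilon/3$ of $g(x)$. Its variance is at most $\epsilon^2/(9t^2)$. By Chebyshev's inequality, a block average misses its mean by more than $\epsilon/3$ with probability at most $1/4$. By Hoeffding's inequality, the median of $m$ blocks does so with probability at most $e^{-m/8}$. A union bound over $X\times\Phi$ proves the accuracy claim.

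By (I3), $K_{\mathcal P}(t)\le t^\alpha e^{\alpha E_\alpha(\mathcal P)/2}$. For the stated $t$, the right side is $\epsilon/4$. ∎

### 8.3. Proof of Theorem 3

We may assume that the algorithm makes exactly $N$ queries. Let $\mathbb P_0$ be the law of its execution when the outputs are independent fair signs. Let $\mu$ be the law, under $\mathbb P_0$, of a uniformly chosen one of its queries.

*Step 1: a peak that the queries miss.* Fix $0<k<K_{\mathcal P}(t)$. Choose $X$ with $K(t;X,U)>k$ for every $U\supseteq X$. Choose $U$ so fine that each $p_v$ is within $t$ in $L^1$ of some $p_u$, $u\in U$. Let $\mu'$ be the image of $\mu$ under a corresponding measurable rounding.

By Lemma 1, a maximiser in (4) has two representations,

$$\ell_{xu}=\nu_xg_x(u)=t\nu'_xb_{xu},$$

where $g_x(u)=\int f_xp_u$, $|f_x|\le1$, and $\sum_x\nu'_x|b_{xu}|^2\le1$ for all $u$. Therefore

$$\sum_x\nu_x\operatorname{Re}g_x(x)>k,\qquad\sum_x\nu_x\|g_x\|_{L^2(\mu')}=t\sum_x\nu'_x\|b_x\|_{L^2(\mu')}\le t.$$

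Both bounds survive when each $f_x$ is replaced by its real part. Averaging over $\nu$ shows that some $x$ satisfies

$$g_x(x)-\frac{\eta k}t\|g_x\|_{L^2(\mu')}\ge(1-\eta)k.$$

Put $f=(1-\eta)kf_x/g_x(x)$ and $g(u)=\int fp_u$. Then $|f|\le1$ and $\|g\|_{L^2(\mu')}\le(1-\eta)t/\eta$. Rounding changes $g$ by at most $t$, so

$$\bar g:=\max_{X_0}g\ge(1-\eta)k,\qquad\|g\|_{L^2(\mu)}\le t/\eta.$$

*Step 2: its height cannot be learned.* For $\xi\in(0,1)$, consider the randomised system whose output is a constant sign with conditional mean $\xi f(z)$. Let $\mathbb P_\xi$ be the law of the execution. For this system, $V(\varphi_\theta)=\theta-\xi\bar g$. The chain rule for relative entropy gives

$$D(\mathbb P_0\|\mathbb P_\xi)=-\frac N2\int\log(1-\xi^2g^2)\,d\mu\le\frac{N\xi^2t^2}{2(1-\xi^2)\eta^2}.$$

For a fixed output $\theta^*$, the values of $\xi$ with $0\le\theta^*-\xi\bar g\le\iota$ form an interval of length at most $\iota/\bar g$. Pinsker's inequality and $\int_0^1\xi(1-\xi^2)^{-1/2}d\xi=1$ now give

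$$\int_0^1\mathbb P_\xi\big(0\le\theta^*-\xi\bar g\le\iota\big)\,d\xi\le\frac\iota{(1-\eta)k}+\frac{t\sqrt N}{2\eta}.\tag{6}$$

Fix a $\xi$ at which the integrand is at most the right side.

*Step 3: deterministic systems.* Lebesgue measure has no atoms, so there are $\pm1$-valued functions $f_j$ converging to $\xi f$ in the weak-star topology of $L^\infty$. The family $\{p_u\}$ is compact in $L^1$. Hence $\int f_jp_u\to\xi g(u)$ uniformly on $X_0$.

For the deterministic systems with outputs $f_j(z)$, the execution laws converge to $\mathbb P_\xi$ in total variation, and the maximal mean outputs converge to $\xi\bar g$. The event in (6) is closed, so the upper limit of their success probabilities is at most the right side of (6). Let $k\uparrow K_{\mathcal P}(t)$. ∎

### 8.4. Proof of Theorem 1

The following lemma is an analogue of the Paley–Zygmund inequality, with interpolation norms in the role of moments. It is applied at orders $\alpha$ that tend to zero with the dimension.

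**Lemma 3.** *Let $\mathcal P_n$ be perturbation models and let $D_n\to\infty$. Suppose $E_{w/D_n}(\mathcal P_n)/D_n\to1$ for every fixed $w>0$. Then $K_{\mathcal P_n}(e^{-\gamma D_n/2})\to1$ for every $\gamma<1$. Consequently, for every $\gamma<1$, algorithms with at most $e^{\gamma D_n}$ simulations have worst-case success probability at most $\iota+o(1)$.*

*Proof.* First fix a model, sets $X\subseteq U$, a number $t>0$ and $\alpha<1/2$. Let $B$ attain $K(t;X,U)$, which is at most 1. Then $\|B\|_0\le2$ and $\|B\|_1\le1/t$, so $\|B\|_\beta\le2t^{-\beta}$ for $0<\beta<1$. Hence

$$\|J-B\|_\alpha\ge\|J\|_\alpha-2t^{-\alpha},\qquad\|J-B\|_{2\alpha}\le\|J\|_{2\alpha}+2t^{-2\alpha}.$$

By (I2), $\|J-B\|_\alpha^2\le\|J-B\|_0\|J-B\|_{2\alpha}$. Also $\|J-B\|_0\le K(t;X,U)$. Passing to the limit in $U$ and then in $X$ gives, whenever $E_{2\alpha}<\infty$,

$$K_{\mathcal P}(t)\ge\frac{\big(e^{\alpha E_\alpha/2}-2t^{-\alpha}\big)_+^2}{e^{\alpha E_{2\alpha}}+2t^{-2\alpha}}.$$

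Apply this to $\mathcal P_n$ with $\alpha=w/D_n$ and $t=e^{-\gamma D_n/2}$. We obtain

$$\liminf_nK_{\mathcal P_n}\big(e^{-\gamma D_n/2}\big)\ge\frac{(e^{w/2}-2e^{\gamma w/2})_+^2}{e^w+2e^{\gamma w}}.$$

The right side tends to 1 as $w\to\infty$. For the last claim, apply Theorem 3 with $t=e^{-\gamma'D_n/2}$, where $\gamma<\gamma'<1$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

*Upper bounds.* Problem 2 satisfies the condition on templates in Problem 1. Both upper bounds in Theorem 1 follow from Corollary 1, by letting $n\to\infty$ and then optimising over $\alpha$.

*Fixed tolerance.* Nothing is needed if $E(\mathcal P)=0$. Otherwise put $D_n=nE(\mathcal P)$. By Proposition 1,

$$\frac{E_{w/D_n}(\mathcal P^n)}{D_n}=\frac{E_{w/D_n}(\mathcal P)}{E(\mathcal P)}\to1.$$

Lemma 3 gives the bound $\iota+o(1)$ on the success probability. Since $\iota<1-\delta$, it also gives the lower bound on $N$.

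*Exponentially small tolerance.* Write $K_n=K_{\mathcal P^n}$. By (5) and Fekete's lemma, for $\rho\ge0$,

$$k(\rho):=\lim_n\tfrac1n\log K_n(e^{-n\rho})=\sup_n\tfrac1n\log K_n(e^{-n\rho})\in[-\rho,0].$$

The function $k$ is non-increasing, and it is midpoint concave by (5). It is therefore concave. At any $\rho_0>0$ it has a supporting line $b-\beta\rho$ with $b\ge0$ and $0\le\beta\le1$. Thus $K_n(t)\le e^{nb}t^\beta$ for all $n$ and all $t\le1$.

If $\beta>0$, apply Lemma 2 to $\mathcal P^n$ and let $n\to\infty$. This gives $\alpha E_\alpha(\mathcal P)/2\le b$ for every $\alpha<\beta$. Letting $\alpha\uparrow\beta$ yields

$$k(\rho_0)\ge\inf_{0<\alpha<1}\alpha\big(E_\alpha(\mathcal P)/2-\rho_0\big).\tag{7}$$

If $\beta=0$, then $k(\rho_0)=0$, and (7) follows by letting $\alpha\downarrow0$.

Let $R^*$ be the right side of (3), and take $0<R<2\rho_0<R^*$. The expression inside the infimum in (7) is at least

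$$\max\{-\alpha\rho_0,\ -s+\alpha(R^*/2-\rho_0)\}.$$

Hence $k(\rho_0)>-s$. Use Theorem 3 with $\iota=e^{-sn}$, $t=e^{-n\rho_0}$, $\eta=1/2$ and $N\le e^{nR}$. Both terms tend to zero, which proves (3). ∎

### 8.5. Proof of Theorem 4

The lower bounds use the following certificate.

**Lemma 4.** *Let $\nu$ be a probability vector on a finite $X\subseteq X_0$. Suppose $g_\lambda(x,u)=\int f_\lambda(x,z)p_u(z)\,dz$ is admissible in $\lambda$ for each $x\in X$ and $u\in X_0$. Suppose also that*

$$|f_{i\tau}|\le1,\qquad\sum_x\nu_x|g_{1+i\tau}(x,u)|^2\le\kappa$$

*for all $\tau\in\mathbb R$ and $u\in X_0$. Then*

$$E_\alpha(\mathcal P)\ge\frac2\alpha\log\Big|\sum_x\nu_xg_\alpha(x,x)\Big|-\log\kappa.$$

*Proof.* For every $U\supseteq X$, Lemma 1(b,c) and (I1) show that $\ell_{xu}=\nu_xg_\alpha(x,u)$ satisfies $\|\ell\|_\alpha^*\le\kappa^{\alpha/2}$. Pair $\ell$ with $J$. ∎

*Part (i).* Let $\nu$ attain $C(a)$, let $X$ be its support, and let $q=\sum_x\nu_xp_x$. Take $f_\lambda(x,\cdot)=(p_x/q)^{\lambda/2}$. Admissibility holds because $0<p_x/q\le1/\nu_x$. By the triangle inequality we may use

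$$\kappa=\max_{|u|\le a}\sum_x\nu_x\Big(\int\sqrt{p_x/q}\;p_u\Big)^2.$$

The law $\nu$ has at least two atoms, so $p_x/q$ is not constant. Also $p_u>0$ everywhere. The strict Cauchy–Schwarz inequality shows that, for each $u$, the sum is less than $\sum_x\nu_x\int(p_x/q)p_u=1$. By compactness, $\kappa<1$.

Jensen's inequality gives $\log\sum_x\nu_xg_\alpha(x,x)\ge\alpha C(a)/2$. Therefore $E(a)\ge C(a)-\log\kappa>C(a)$.

For narrow intervals we construct matching analytic functions on the two sides of the duality.

**Lemma 5.** *Put $c=\log(\sqrt2/a)$. For sufficiently small $a$ and $c\alpha\le1/2$,*

$$E_\alpha(\mathcal G_a)=a^2c\,\big(1+O(a^2+c\alpha)\big),$$

*with an absolute implied constant.*

*Proof of the lower bound.* Let $\nu$ be uniform on $\{-a,a\}$, and set

$$f_\lambda(x,z)=\exp\Big(xz\sinh c\lambda-\tfrac14(a^2+a^4\tanh c)\sinh2c\lambda\Big).$$

Then $|f_{i\tau}|=1$. Gaussian integration gives the admissible function

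$$g_\lambda(x,u)=\exp\Big(xu\sinh c\lambda+\tfrac{a^2}4(e^{-2c\lambda}-1)-\tfrac{a^4}4\tanh c\,\sinh2c\lambda\Big).$$

Using $\log\cosh v\le v^2/2$, $|u|\le a$ and $e^{2c}=2/a^2$, we find

$$\begin{aligned}\log\sum_x\nu_x|g_{1+i\tau}(x,u)|^2&\le a^4\sinh^2c\,(2\cos^2c\tau-\cos2c\tau)+\tfrac{a^2}2(e^{-2c}-1)\\&=-\tfrac{a^4}4+\tfrac{a^6}8\le0.\end{aligned}$$

Moreover,

$$\log g_\alpha(x,x)\ge\tfrac12a^2c\alpha-\tfrac14a^4\sinh2c\alpha\ge\tfrac12a^2c\alpha(1-2a^2).$$

Lemma 4 with $\kappa=1$ gives $E_\alpha(\mathcal G_a)\ge a^2c(1-2a^2)$.

*Proof of the upper bound.* Fix a finite $X\subset[-a,a]$ and an integer $m\ge2$ with $4^{2m-4}\ge\sqrt{|X|}$. Define matrices $Q_0,\dots,Q_m$ as follows.

- Each row of $Q_0$ is uniform on $\{-a,a\}$.
- For $1\le k<m$, row $x$ of $Q_k$ holds the Lagrange interpolation weights for $x$ at $k+1$ equally spaced nodes, including $\pm a$.
- $Q_m=J$.

Let $U$ consist of $X$ and all the nodes. Each $Q_k$ reproduces polynomials of degree at most $k$. For $1\le k<m$,

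$$\sum_u\max_x|(Q_k)_{xu}|\le\sum_{j=0}^k\frac{k^k}{j!\,(k-j)!}\le6^k.$$

Thus $\|Q_k\|_1\le6^k$ for $k<m$, by Lemma 1(a), and every row of every $Q_k$ has absolute sum at most $6^k$. Define

$$M(\omega)=Q_0+\omega(Q_1-Q_0)+\sum_{k=2}^m\omega^{2k}(Q_k-Q_{k-1}),$$

so that $M(1)=J$. The first two terms together have entries $(1\pm\omega x/a)/2$ at $u=\pm a$. Their $\|\cdot\|_1$ norm is at most $(1+|\omega|^2)^{1/2}$. By the choice of $m$,

$$\log\|M(\omega)\|_1\le\tfrac12|\omega|^2+O(|\omega|^4)\qquad(|\omega|\le1/4).\tag{8}$$

Next fix $x\in X$ and $|\omega|\le2$. Put $b=x\operatorname{Re}\omega$ and $m_j=\sum_uM(\omega)_{xu}(u-b)^j$. Write $p_b$ for the density of $\mathcal N(b,1)$. Since $\int p_up_v/p_b=e^{(u-b)(v-b)}$, Cauchy–Schwarz gives

$$\Big\|\sum_uM(\omega)_{xu}p_u\Big\|_{L^1}^2\le\int\frac{|\sum_uM(\omega)_{xu}p_u|^2}{p_b}=\sum_{j\ge0}\frac{|m_j|^2}{j!}.$$

Here $m_0=1$ and $m_1=ix\operatorname{Im}\omega$.

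For $j\ge2$, hold $b$ fixed and consider the polynomial $\omega'\mapsto\sum_uM(\omega')_{xu}(u-b)^j$. The terms with $k>j$ vanish, so its degree is at most $2j$. Since $|u-b|\le3a$, its coefficients have absolute sum at most $3(18a)^j$. Its value at 1 is $(x-b)^j$, which has modulus at most $(3a)^j|\omega-1|$. Bounding its derivative on $|\omega'|\le2$ gives $|m_j|\le4j(72a)^j|\omega-1|$. Summing over $j$, we obtain an absolute constant $A$ such that, for $a\le1$,

$$\log\|M(\omega)\|_0\le\tfrac{a^2}2(\operatorname{Im}\omega)^2+Aa^4|\omega-1|^2\qquad(|\omega|\le2).\tag{9}$$

Now take $\omega=e^{c(\alpha-\lambda)}$ and

$$H(\lambda)=\exp\Big(\tfrac{a^2}4(\omega^2-1)+2Aa^4(\omega-1)\Big)M(\omega).$$

This function is admissible, and $H(\alpha)=J$. On the left edge, $|\omega|=e^{c\alpha}<2$. The scalar factor cancels the dependence of (9) on the argument of $\omega$, leaving

$$\log\|H\|_0\le\big(\tfrac{a^2}4+Aa^4\big)(e^{2c\alpha}-1)=\tfrac\alpha2a^2c\,\big(1+O(a^2+c\alpha)\big).$$

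On the right edge, $|\omega|^2=a^2e^{2c\alpha}/2$, and (8) gives

$$\log\|H\|_1\le\tfrac{a^2}4(e^{2c\alpha}-1)+O(a^4)=O(a^2c\alpha+a^4).$$

Neither bound depends on $X$. Substitution in (1) and (2) proves the lemma. ∎

*Part (ii).* Letting $\alpha\downarrow0$ in Lemma 5 gives the expansion as $a\to0$. For large $a$, a uniform input gives $E(a)\ge C(a)\ge\log(2a)-\frac12\log(2\pi e)$.

For the upper bound, cover $[-a,a]^n$ by $\lceil a\rceil^n$ cubes of half-width 1 contained in it. Run Algorithm 1 on each with failure probability $\delta\lceil a\rceil^{-n}$, take the smallest estimate, and proceed as in Section 5.1. This uses $\lceil a\rceil^ne^{nE_\alpha(\mathcal G_1)+o(n)}$ simulations. By Theorem 1, $E(a)\le\log\lceil a\rceil+E(1)$.

*Part (iii).* Let $\mathcal P_n=\bigotimes_i\mathcal G_{a_i}$ and $\alpha=w/D_n$ for a fixed $w>0$. The hypotheses give $D_n\to\infty$ and $\alpha\max_i\log(\sqrt2/a_i)\to0$. By additivity and Lemma 5, $E_\alpha(\mathcal P_n)=(1+o(1))D_n$. Lemma 3 gives the lower bound.

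Theorem 2 and the procedure of Section 5.1 give

$$\log N(\mathcal P_n,\iota,\delta)\le(1+o(1))D_n+\frac{2D_n}w\log\frac{32}\iota+O(\log n).$$

Divide by $D_n$, let $n\to\infty$, and then let $w\to\infty$. ∎
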